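# Dimension-Free Convergence of Randomly Started EM in a Symmetric Naive Bayes Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectation-maximization (EM) is the standard way to fit a naive Bayes model without labels, but its guarantees for binary features rely on a special initializer or on having only two features. We study the symmetric model with any number $n\ge3$ of features, whose label correlations have unknown signs and magnitudes in $[\gamma,1-\gamma]$. Once the signs are correct, population EM contracts the largest ratio between fitted and true correlations at a rate independent of $n$. From a uniformly random start, $t$ steps of unmodified EM on one sample of size $N$ give coordinatewise error at most $K\big(e^{-t/K}+\sqrt{\log(nN)/N}\big)$ with probability $1-\delta$, where $K$ is polynomial in $1/\gamma$ and $1/\delta$. The two classes need not be well separated. The main tool reduces expectation inequalities for weighted sums of independent signs to sums of two terms.

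## 1 Introduction

Several noisy copies of a hidden bit can reveal their own accuracies through the way they agree. This underlies unsupervised naive Bayes and the aggregation of crowd labels, where the usual fitting method is EM (Dempster et al., 1977; Dawid and Skene, 1979). The likelihood is not concave, and general theory does not say whether EM finds the true parameters or how long it takes.

Global guarantees are mostly known for continuous models. They cover mixtures of two Gaussians (Xu et al., 2016; Daskalakis et al., 2017), including random starts on finite samples (Wu and Zhou, 2021). For Gaussian features with one Gaussian latent variable, Dagan et al. (2022) prove convergence from a start with correct signs, using polynomially many iterations and samples in $n$.

For binary features, Gao and Zhou (2013) and Zhang et al. (2016) use a designed initializer and assume enough total signal to recover most labels. Clancy et al. (2025) prove concavity near the truth for low-noise latent trees, and Zhang et al. (2019) study escape from regions where one class is empty. The closest work is Daskalakis et al. (2018). They prove global convergence for two binary features. For more features they exhibit regions of slow convergence and add a pre-training stage based on power iteration. This leaves open whether EM itself converges from a random start when $n\ge3$, which is exactly when the parameters are identifiable.

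We answer this question for the symmetric model

$$X_j=YA_j,\qquad j=1,\dots,n,$$

where $Y$ is a hidden sign and the $A_j$ are independent signs. It is also called the one-coin Dawid–Skene model. Gaussian analyses use rotation invariance to reduce the problem to one or two dimensions. Here the fitted score is a weighted sum of signs, and its law can have exponentially many atoms with no regular shape. We reduce the dimension by merging features.

Theorems 1 and 2 state the two results. The first is a contraction inequality for the population update. The second adds unknown signs, a random start and sampling error. Its iteration count does not depend on $n$, and its sample size depends on $n$ only logarithmically. The appendix contains complete proofs. Models in which a feature has different error rates on the two classes are outside our scope.

## 2 Model and Main Results

**Symmetric naive Bayes model.** Let $Y$ be uniform on $\{-1,+1\}$. Let $A_1,\dots,A_n\in\{-1,+1\}$ be independent of each other and of $Y$, with $\mathbb E A_j=\mu_j$. Only $X=YA$ is observed, so $\mu$ and $-\mu$ are indistinguishable. For a candidate $\theta\in(-1,1)^n$, put $w_j=\operatorname{artanh}\theta_j$. The fitted law and posterior mean are

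$$p_\theta(x)=\frac{\cosh(w\cdot x)}{2^n\prod_j\cosh w_j},\qquad \mathbb E_\theta[Y\mid X=x]=\tanh(w\cdot x).$$

**The EM update.** Write $\hat{\mathbb E}$ for the average over $N$ independent observations. The population and sample updates are

$$T(\theta)=\mathbb E[X\tanh(w\cdot X)],\qquad \hat T(\theta)=\hat{\mathbb E}[X\tanh(w\cdot X)].$$

Both maps are odd in $\theta$, and neither changes if $X$ is replaced by $A$.

**Leave-one-out form.** Fix a feature $i$ and define

$$m_i=\tanh\sum_{j\ne i}w_jA_j,\qquad \phi_z(m)=\frac{(1-z^2)m}{1-z^2m^2}.$$

The addition formula for $\tanh$ gives

$$A_i\tanh(w\cdot A)=\theta_i+A_i\phi_{\theta_i}(m_i)-\theta_im_i\phi_{\theta_i}(m_i).$$

With $\alpha_i=\mathbb E\phi_{\theta_i}(m_i)$ and $\beta_i=\mathbb E[m_i\phi_{\theta_i}(m_i)]\in[0,1)$, it follows that

$$T_i(\theta)=(1-\beta_i)\theta_i+\alpha_i\mu_i. \tag{1}$$

The same identity shows that $M:=\mathbb E\tanh(w\cdot A)$ equals $\alpha_i+(1-\beta_i)\theta_i\mu_i$. Hence also

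$$T_i(\theta)=\mu_iM+(1-\mu_i^2)(1-\beta_i)\theta_i. \tag{2}$$

Formula (1) will control magnitudes, and formula (2) will control signs.

**Merging two features.** Put $a_j=\operatorname{artanh}\mu_j$. Given $A_1A_2=\pm1$, the first two features act as one feature with fitted weight $w_1\pm w_2$ and true weight $a_1\pm a_2$. Li (2026) uses this split into sum and difference channels to solve ridge-logistic regression with two features.

The split does not by itself support an induction, because small relative errors in two weights can give a large relative error in their difference. We therefore pass to a worst case first. Among three features, two then err in the same direction. We exaggerate the error of the lighter one until both channels obey the original error bound. This change cannot improve the quantity being bounded, and it lets us remove one feature.

For positive $\theta$ and $\mu$, define

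$$R(\theta)=\max_i\max\{\theta_i/\mu_i,\ \mu_i/\theta_i\},$$

so that $\|\theta-\mu\|_\infty\le R(\theta)-1$. Ma et al. (2020) track extreme ratios in a similar way for a least-squares fit of pairwise correlations. Merging places $\alpha_i/\beta_i$ strictly between $1/R$ and $R$ whenever $R>1$, and (1) turns this into a contraction.

**Theorem 1 (Ratio contraction).** *Let $n\ge3$ and $0<\kappa\le1/4$. For all $\theta,\mu\in[\kappa,1-\kappa]^n$,*

$$R(T(\theta))-1\le(1-\kappa^{20})\,\big(R(\theta)-1\big).$$

**The population landscape.** Suppose $n\ge3$ and $0<|\mu_i|<1$ for all $i$. The gradient of the population log-likelihood in $w$ is $T(\theta)-\theta$. At a stationary point, (2) shows that every product $\theta_i\mu_i$ has the sign of $M$. After flipping signs, Theorem 1 then shows that the only stationary points in $(-1,1)^n$ are $0$ and $\pm\mu$.

**Passing to a random start.** Theorem 1 requires correct signs and a positive distance from the boundary. We show that EM obtains both on its own. With many features, its first step aligns all signs. With few features, it either aligns them directly or passes near the origin and leaves with aligned signs.

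**Theorem 2 (Randomly started EM).** *There is an absolute constant $C$ with the following property. Let $n\ge3$, let $\gamma,\delta\in(0,1/2]$, and suppose $\gamma\le|\mu_i|\le1-\gamma$ for all $i$. Draw $\theta^0$ uniformly from $(-1,1)^n$, independently of the sample, and set $\theta^{t+1}=\hat T(\theta^t)$. With probability at least $1-\delta$, there is a sign $\sigma$ such that, for all $t\ge0$,*

$$\|\theta^t-\sigma\mu\|_\infty\le K\left(e^{-t/K}+\sqrt{\frac{\log(nN)}{N}}\right),\qquad K=(\gamma\delta)^{-C}.$$

*Population EM satisfies the same bound without the sampling term. In particular, it converges to $\pm\mu$ from almost every start.*

## 3 Exact Checks

Three calculations for population EM show the role of the assumptions.

**Two features.** For $n=2$, the observed law depends only on $\mu_1\mu_2$. Every $\theta$ with $\theta_1\theta_2=\mu_1\mu_2$ maximizes the likelihood and is a fixed point. Both theorems therefore need a third feature.

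**Weak features.** Take $\mu=(\gamma,\gamma,\gamma)$ and $\theta=(x,x,x)$. Formula (1) gives

$$T_i(\theta)-x=\phi_x\!\Big(\frac{2x}{1+x^2}\Big)\frac{\gamma^2-x^2}{1+x^2}.$$

For $\gamma\le x\le2\gamma<1$, one step removes at most a $12\gamma^2$ fraction of the error. The contraction rate must therefore deteriorate at least polynomially as the features weaken.

**An uninformative feature.** Take $\mu=(0,\frac12,\frac12,\frac12)$ and write $x=\sum_{j\ge2}|\theta_j|$, so that $|m_1|\le x$. Averaging over $A_1$ gives $T_j=\mathbb E[A_j\phi_{\theta_1}(m_1)]$ for $j\ge2$. If $\theta_1\ge0.95$ and $x\le0.1$, then

$$\sum_{j\ge2}|T_j|\le\frac{3(1-\theta_1^2)x}{1-x^2}\le\frac x2,\qquad \theta_1-x^2\le T_1\le\theta_1.$$

From any start with $\theta_1\ge0.97$ and $x\le0.1$, the first coordinate stays above $0.95$ and the others tend to zero. EM thus fails with positive probability, although the model is identifiable. The lower bound on $|\mu_i|$ cannot be imposed on only three features.

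## 4 Discussion

The two theorems control different parts of a run. Theorem 1 concerns magnitudes and is deterministic. Theorem 2 uses the random start only to find the signs. The sampling term matches, up to $K$ and the $\log N$ term, the error $\sqrt{\log n/N}$ of averaging $YX_i$ with the labels revealed.

An unknown class prior can be included. Append the constant feature $X_0=1$, for which $A_0=Y$ and $\mu_0=\mathbb EY$. The update of $\theta_0$ is then the EM update of the prior. Since $\hat T$ depends on the data only through $A$, Theorem 2 applies whenever $\gamma\le|\mathbb EY|\le1-\gamma$.

We have not optimized the exponents, and they are too large to serve as practical iteration budgets. They do limit any slowdown of the kind reported by Daskalakis et al. (2018), in this model, to a polynomial in $1/(\gamma\delta)$.

## 5 Conclusion

In the symmetric naive Bayes model with at least three features, all of them informative, randomly started EM recovers the parameters. It needs no spectral stage, sample splitting or clipping. Its iteration count is independent of the number of features.

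The merging argument uses the symmetry between the two classes. Whether the same guarantee holds for arbitrary mixtures of two Bernoulli product distributions is not settled here.

## A Proofs for the Main Theorems

### A.1 Contraction

Let $\underline h$ be concave and $\overline h$ convex on $[0,\infty)$, with $\overline h(0)=0$ and $0\le\underline h(x)\le x\le\overline h(x)$. Call a sum $S=\sum_{j=1}^kw_jA_j$ *admissible* if the signs are independent, $w_j\ge0$, and $\mathbb EA_j=\tanh a_j$ with

$$\underline h(w_j)\le a_j\le\overline h(w_j).$$

**Lemma 1 (Reduction to two terms).** *Let $F:\mathbb R\to\mathbb R$ be any function. If $\mathbb EF(S)\ge0$ for all admissible sums of two terms, then this holds for all admissible sums.*

*Proof.* Zero weights are allowed, so the claim holds for $k\le2$. Let $k\ge3$, assume the claim for $k-1$, and fix the weights.

The function $\Phi(a)=\mathbb EF(S)$ is affine in each $\tanh a_j$. It therefore attains its minimum over the admissible box at a vertex $a$. At this vertex, each index $j$ is of at least one of two types:

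- *low:* $a_j=\underline h(w_j)$, and $\Phi$ is nondecreasing in $a_j$;
- *high:* $a_j=\overline h(w_j)$, and $\Phi$ is nonincreasing in $a_j$.

Here the other coordinates are held fixed, and monotonicity holds for all real $a_j$.

Two indices have the same type. Number them $1,2$ with $w_1\ge w_2$. Let $h=\underline h$ if they are low and $h=\overline h$ if they are high. Replace $a_2$ by

$$a_2'=h(w_1)-h(w_1-w_2),$$

which may lie outside the box. In the low case, concavity and $h(0)=0$ give $a_2'\le a_2$. In the high case, convexity gives $a_2'\ge a_2$. In both cases $\Phi$ does not increase.

Now condition on $A_1A_2=\pm1$. The first two terms become $(w_1\pm w_2)A_1$, and $A_1$ has mean $\tanh(a_1\pm a_2')$. The difference channel is admissible because $a_1-a_2'=h(w_1-w_2)$. For the sum channel in the low case,

$$h(w_1+w_2)\le2h(w_1)-h(w_1-w_2)=a_1+a_2'\le a_1+a_2\le w_1+w_2.$$

In the high case all three inequalities reverse. So the sum channel is also admissible. Both conditional expectations are nonnegative by induction, and hence $\Phi(a)\ge0$. ∎

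**Lemma 2 (Calibration).** *Let $k\ge2$, $0<\kappa\le1/4$, $1\le R\le1/\kappa$ and $|z|<1$. For $j\le k$, suppose $\theta_j,\mu_j\in[\kappa,1-\kappa]$ and $\theta_j/\mu_j\in[1/R,R]$. Put*

$$S=\sum_{j\le k}w_jA_j,\quad m=\tanh S,\quad \alpha=\mathbb E\phi_z(m),\quad \beta=\mathbb E[m\phi_z(m)].$$

*Then*

$$\min\{R\alpha-\beta,\ R\beta-\alpha\}\ge\kappa^{16}(R-1)\beta,\qquad \beta\ge(1-z^2)\kappa^3.$$

*Proof.* Write $\phi=\phi_z$. This function is odd and increasing, and it is convex on $[0,1]$.

**Step 1: the envelopes.** Let $G(x)=\operatorname{artanh}(R^{-1}\tanh x)$. Its derivative

$$G'(x)=\frac{R^{-1}}{1+(1-R^{-2})\sinh^2x}$$

lies in $(0,1]$ and is nonincreasing for $x\ge0$. For $B$ with $\tanh B\in[\kappa,1-\kappa]$, let $g_B$ equal $G$ on $[0,B]$ and follow its tangent line beyond $B$. Then $g_B$ is a concave increasing bijection of $[0,\infty)$, and $G(x)\le g_B(x)\le x$. We claim that

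$$\frac{\tanh g_B(x)}{\tanh x}\ge\frac{1+\omega}{R}\quad\text{for }x\ge B+\frac\kappa2,\qquad\omega:=\kappa^{10}(R-1). \tag{3}$$

Write $g=g_B$ and $c=G'(B)\ge\kappa^2$. For $x\ge B$, the logarithm $q(x)$ of the left side satisfies

$$q'(x)=\frac{2H(x)}{\sinh2x\,\sinh2g(x)},\qquad H(x)=c\sinh2x-\sinh2g(x).$$

Since $q=-\log R$ on $(0,B]$ and $g$ is continuously differentiable, $H(B)=0$. Moreover,

$$x-g(x)\ge B-G(B)\ge(1-R^{-1})\tanh B\ge\kappa^2(R-1).$$

Therefore

$$H'(x)=4c\sinh(x+g(x))\sinh(x-g(x))\ge4\kappa^5(R-1),$$

and $q$ is nondecreasing. On $[B,B+\kappa/2]$ we have $e^{2x}\le3/\kappa$, so both factors in the denominator of $q'$ are at most $2/\kappa$. There $q'(x)\ge2\kappa^7(R-1)(x-B)$. Integrating gives an increase of at least $\kappa^9(R-1)/4\ge\omega$, which proves (3).

Set $W=\max_jw_j$ and $W'=\max_ja_j$, and choose

$$\underline h=g_W,\qquad \overline h=g_{W'}^{-1}.$$

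The given sum is admissible, and $G(W')\le W$. Every admissible term with weight $u>0$ and mean $\nu$ has $\tanh(u)/\nu\in[1/R,R]$. If $u\ge W+\kappa/2$, then $\overline h(u)\ge W'+\kappa/2$, because $g_{W'}$ has slope at most one. Applying (3) to both envelopes then gives

$$\frac{1+\omega}R\le\frac{\tanh u}{\nu}\le\frac R{1+\omega}\qquad(u\ge W+\kappa/2). \tag{4}$$

**Step 2: two terms.** Let $D(m)$ be either $(R-m)\phi(m)$ or $(Rm-1)\phi(m)$. Let $e(r)$ be $R-r$ or $Rr-1$, respectively. On $[1/R,R]$,

$$e(r)\ge0,\qquad e(r)+e(1/r)\ge R-1. \tag{5}$$

We show that every admissible sum of two terms satisfies

$$\mathbb ED(m)\ge\kappa^{14}(R-1)\,\mathbb E\big[\phi(m)\mathbf 1\{S\ge W+\kappa\}\big]. \tag{6}$$

Let its weights be $u_1\ge u_2\ge0$ and its means $\nu_1,\nu_2$. Put $\tau_j=\tanh u_j$ and $r_j=\tau_j/\nu_j$, with $r_j=1$ if $u_j=0$. Then

$$m=\lambda_1\tau_1A_1+\lambda_2\tau_2A_2,\qquad \lambda_1=\frac{1-\tau_2^2}{1-\tau_1^2\tau_2^2},\quad\lambda_2=\frac{1-\tau_1^2}{1-\tau_1^2\tau_2^2}.$$

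Note that $1-\lambda_1=\lambda_2\tau_2^2$, $1-\lambda_2=\lambda_1\tau_1^2$ and $\lambda_1\ge1/2$. Consequently

$$\mathbb E[A_1m]=\nu_1\big(\lambda_1r_1+(1-\lambda_1)/r_2\big),$$

and symmetrically for $A_2$. With $m_\pm=\tanh(u_1\pm u_2)$, oddness gives $\phi(m)=c_1A_1+c_2A_2$, where

$$c_{1}=\tfrac12\big(\phi(m_+)+\phi(m_-)\big)\ge0,\qquad c_2=\tfrac12\big(\phi(m_+)-\phi(m_-)\big)\ge0.$$

Since $e$ is affine,

$$\mathbb ED(m)=\sum_{j=1}^2c_j\nu_j\big[\lambda_je(r_j)+(1-\lambda_j)e(1/r_{3-j})\big]. \tag{7}$$

All terms are nonnegative. This proves (6) if $u_1+u_2<W+\kappa$.

Suppose instead that $u_1+u_2\ge W+\kappa$. It suffices to bound (7) below by $\kappa^{14}(R-1)\phi(m_+)$. We have $u_1\ge\kappa$, $\tau_1\ge\kappa/2$ and $\nu_1\ge\kappa^2/2$. The coefficient of $e(r_1)$ in (7) is therefore at least $\kappa^2\phi(m_+)/8$. There are two cases.

- If $u_1\ge W+\kappa/2$, then (4) gives $e(r_1)\ge\omega$. This suffices, as $\kappa^{12}/8\ge\kappa^{14}$.
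- Otherwise $u_2\ge\kappa/2$. Then $\tau_2\ge\kappa/4$, $\nu_2\ge\kappa^2/4$, $\lambda_2\ge1-\tau_1\ge\kappa/3$ and $1-\lambda_2\ge\kappa^2/8$. Convexity of $\phi$ gives $c_2\ge\phi(m_+)(m_+-m_-)/2=\phi(m_+)\lambda_2\tau_2$. The coefficient of $e(1/r_1)$ is thus at least $\kappa^6\phi(m_+)/384$. The second inequality in (5) now suffices.

**Step 3: all terms.** By Lemma 1, (6) holds for the given sum. Number its terms so that $w_1=W$, and let $S'=\sum_{j\ge3}w_jA_j$. Since all means are positive, $S'$ stochastically dominates $-S'$. The function

$$\psi(s)=\phi(\tanh(w_1+w_2+s))\,\mathbf 1\{s\ge0\}$$

is nonnegative and nondecreasing, so $\beta\le\mathbb E\psi(|S'|)\le2\mathbb E\psi(S')$.

The event $A_1=A_2=1$ has probability at least $1/4$, and $w_2\ge\kappa$. The expectation on the right of (6) is therefore at least $\mathbb E\psi(S')/4\ge\beta/8$. This proves the first claim.

Finally, the same domination gives $\Pr(S\ge w_1)\ge1/4$. Hence $\beta\ge(1-z^2)\mathbb Em^2\ge(1-z^2)\kappa^2/4$, which proves the second claim. ∎

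*Proof of Theorem 1.* Let $R=R(\theta)\le1/\kappa$ and $\eta=\kappa^{20}(R-1)$. Apply Lemma 2 to the features other than $i$, with $z=\theta_i$. As $1-\theta_i^2\ge\kappa$, both $R\alpha_i-\beta_i$ and $R\beta_i-\alpha_i$ are at least $\eta$. By (1),

$$\frac{1+\eta}{R}\le\frac{T_i(\theta)}{\mu_i}\le R-\eta.$$

Since $\eta\le R-1$, we have $R/(1+\eta)\le R-\eta$. Thus $R(T(\theta))\le R-\eta$. ∎

### A.2 Random starts

Flipping a feature commutes with EM and preserves the law of $\theta^0$. We may therefore assume $\mu\in[\gamma,1-\gamma]^n$.

Call a positive quantity *polynomial* if it depends only on $\gamma,\delta$ and lies between $(\gamma\delta)^c$ and $(\gamma\delta)^{-c}$ for an absolute constant $c$. Write

$$\Sigma=\mathbb E[AA^\top]=\operatorname{diag}(1-\mu_i^2)+\mu\mu^\top,\qquad\hat\Sigma=\hat{\mathbb E}[AA^\top].$$

We say that the sample is *$\xi$-accurate at $\theta$* if every entry of $\hat\Sigma-\Sigma$ and of $\hat T(\theta)-T(\theta)$ has magnitude at most $\xi$.

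**Lemma 3 (Boundary).** *Let $0<b\le(\gamma^2/2)^{20}$, and let the sample be $b^3$-accurate at $\theta$. Suppose that $\|\theta\|_\infty\le1-b$, or that $\theta$ is in the image of $\hat T$ and $\|\theta\|_\infty\le1-b^2$. Then $\|\hat T(\theta)\|_\infty\le1-b^2$.*

*Proof.* Each value of $A_i$ has probability at least $\gamma/2$. So $A_i\tanh(w\cdot A)$ is at most $\theta_i$ with probability at least $\gamma/2$, and likewise for being at least $\theta_i$. Hence

$$1\pm T_i(\theta)\ge\tfrac\gamma2(1\pm\theta_i).$$

This gives $1\pm\hat T_i(\theta)\ge b^2$ whenever $1\pm\theta_i\ge b$. By oddness, it remains to prove $\hat T_i(\theta)\le\theta_i$ when $b^2\le1-\theta_i<b$.

In that case $\theta=\hat{\mathbb E}[Xf]$ for a function $f$ with $|f|\le1$, and $\hat{\mathbb E}|f-X_i|=1-\theta_i<b$. It follows that $|\theta_j-\mu_i\mu_j|\le2b$ for $j\ne i$. Lemma 2 applies to these features with

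$$\kappa=\gamma^2/2,\qquad R=(\mu_i-2b/\gamma)^{-1}\in[1+\gamma,\,2/\gamma].$$

Here $\mu_iR-\theta_i\le3b/\kappa\le\kappa^{17}$ and $\mu_i(R-1)\ge2\kappa$. By (1),

$$T_i(\theta)-\theta_i\le\big(\mu_iR-\theta_i-2\kappa^{17}\big)\beta_i\le-\kappa^{20}b^2\le-b^3.$$

Accuracy of the sample finishes the proof. ∎

**Lemma 4 (Many features).** *There is a polynomial $n_0\ge3$ such that, if $n>n_0$, then with probability at least $1-\delta/2$ one of $\pm T(\theta^0)$ lies in $[\gamma^2\delta/40,\,1-\gamma/2]^n$.*

*Proof.* The initial weights are independent with density $\frac12\operatorname{sech}^2$ and variance $\pi^2/12$. A union bound, Chebyshev's inequality and the Berry–Esseen theorem give, respectively,

$$\|w\|_\infty\le\log n,\qquad n/2\le\|w\|_2^2\le n,\qquad|\mu\cdot w|\ge\gamma\delta\sqrt n/10,$$

except with total probability $\delta/10+O(1/(\gamma\sqrt n))$. Fix such a $w$ and put $\eta=\log n/\sqrt{\gamma n}$.

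For large $n$, the sum $w\cdot A$ and each leave-one-out sum $S_i$ have variance in $[\gamma n/4,n]$. By Berry–Esseen, each is within Kolmogorov distance $O(\eta)$ of the Gaussian with the same mean and variance. These Gaussians have densities $O(1/\sqrt{\gamma n})$. Now

$$(1-\beta_i)\theta_i^0=\tfrac12\,\mathbb E[\tanh(S_i+w_i)-\tanh(S_i-w_i)].$$

As a function of $S_i$, the integrand has bounded total variation and $L^1$ norm $O(|w_i|)$. The expression is therefore $O(\eta)$. By (2), $T_i(\theta^0)=\mu_iM+O(\eta)$.

Also, $\tanh$ has bounded variation and $\tanh-\operatorname{sign}$ is integrable. So $M$ is within $O(\eta)$ of the expected sign of the Gaussian approximating $w\cdot A$. This gives $|M|\ge\gamma\delta/20-O(\eta)$.

Choose a polynomial $n_0$ for which both $O(\eta)$ errors are at most $\gamma^2\delta/100$ and the exceptional probability is at most $\delta/2$. ∎

**Lemma 5 (Few features).** *There are polynomial $\xi_0,b_0,t_0$ with the following property. Suppose $3\le n\le n_0$ and the sample is $\xi_0$-accurate at every $\theta$. With probability at least $1-\delta/2$ over $\theta^0$, one of $\pm\theta^s$ lies in $[b_0,1-b_0]^n$ for some $s\le t_0$.*

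*Proof.* The Jacobian of the sample update is

$$D\hat T(\theta)=\hat{\mathbb E}\big[AA^\top\operatorname{sech}^2(w\cdot A)\big]\operatorname{diag}(\cosh^2w_j). \tag{8}$$

Since $n\le n_0$, Taylor expansion gives a polynomial $C_1\ge1$ such that, for $\|\theta\|_2\le1/2$,

$$\|T(\theta)-\Sigma\theta\|_2\le C_1\|\theta\|_2^3,\qquad\max_{i,j}|(D\hat T(\theta)-\hat\Sigma)_{ij}|\le C_1\|\theta\|_2^2.$$

Set

$$b=\min\Big\{\Big(\frac{\gamma^2}2\Big)^{20},\frac\delta{4n_0}\Big\},\quad r=\frac{\gamma^2}{4n_0C_1},\quad\zeta=\frac{\gamma^3r^3}{5n_0},\quad\xi_0=\min\{\zeta,b^3\},\quad b_0=\min\{\zeta,b^2\}.$$

The event $\mathcal E=\{\|\theta^0\|_\infty\le1-b\}$ has probability at least $1-\delta/4$. On this event, Lemma 3 gives $\|\theta^t\|_\infty\le1-b^2$ for all $t$. It remains to find a time at which all coordinates have one sign and magnitude at least $\zeta$.

**Step 1: a short step occurs.** Let $\hat L(\theta)=\hat{\mathbb E}\log p_\theta(X)$. An EM step raises $\hat L$ by at least the gain in expected complete-data log-likelihood. That gain is the sum over $i$ of the KL divergences between signs with means $\theta_i^{t+1}$ and $\theta_i^t$. By Pinsker's inequality,

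$$\hat L(\theta^{t+1})-\hat L(\theta^t)\ge\tfrac12\|\theta^{t+1}-\theta^t\|_2^2.$$

As $\hat L\le0$ and $\hat L(\theta^0)\ge n\log(b/2)$, some $s\le t_1:=\lceil2n_0\log(2/b)/\zeta^2\rceil$ has $\|\theta^{s+1}-\theta^s\|_\infty\le\zeta$. At this time, (2) gives

$$|d_i\theta_i^s-\mu_iM|\le2\zeta,\qquad d_i:=1-(1-\mu_i^2)(1-\beta_i)\in[\gamma^2,1].$$

If $|M|\ge3\zeta/\gamma$, we are done. Otherwise $\|\theta^s\|_\infty\le5\zeta/\gamma^3$, so $\|\theta^s\|_2\le r^3$. Assume the latter.

**Step 2: leaving the origin aligns the signs.** The eigenvalues of $\Sigma$ lie in $[\gamma,n]$, and all but the largest are at most $1-\gamma^2$. Every entry of $\Sigma$ is at least $\gamma^2$, so its leading unit eigenvector $v$ can be chosen with $v_i\ge\gamma^2/n$.

Let $\mathcal B=\{\|\theta\|_2\le r\}$, and let $\theta_\perp$ denote the component orthogonal to $v$. While $\theta^t\in\mathcal B$,

$$\|\theta_\perp^{t+1}\|_2\le(1-\gamma^2)\|\theta_\perp^t\|_2+2C_1r^3.$$

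Thus $\|\theta^t_\perp\|_2\le2C_1r^3/\gamma^2\le r^2$ from time $s$ up to and including the first exit from $\mathcal B$. At that exit, $|v\cdot\theta^t|\ge r/2$. All coordinates then have one sign and magnitude at least $\gamma^2r/(2n)-r^2\ge r^2\ge\zeta$.

**Step 3: the exit is quick.** We show that the set of slowly escaping points is thin, as in Jin et al. (2017).

On $\mathcal B$, each entry of $D\hat T$ is within $\gamma^2/n$ of the corresponding entry of $\Sigma$. So its entries are positive and its column sums are at least $1+\gamma^2$. If two points of $\mathcal B$ are ordered coordinatewise, $\hat T$ preserves their order and multiplies their $\ell_1$ distance by at least $1+\gamma^2$.

Let $\mathcal B_k$ be the set of points of $\mathcal B$ whose next $k$ iterates remain in $\mathcal B$. It meets each line parallel to the first axis in a set of diameter at most $2(1+\gamma^2)^{-k}$. Hence

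$$\operatorname{vol}(\mathcal B_k)\le2^n(1+\gamma^2)^{-k}.$$

Next, $\hat\Sigma\succeq(\gamma/2)I$. As a function of $w$, the map $\hat T$ is therefore the gradient of the strictly convex function $\hat{\mathbb E}\log\cosh(w\cdot A)$, and so it is injective. For $\|\theta\|_\infty\le1-b^2$, formula (8) gives

$$\det D\hat T(\theta)\ge\big(\tfrac\gamma2e^{-2\|w\|_1}\big)^n\ge e^{-J}$$

with $J$ polynomial. Changing variables $s$ times and summing over $s$ yields

$$\Pr\big(\mathcal E\text{ and }\theta^s\in\mathcal B_k\text{ for some }s\le t_1\big)\le(t_1+1)e^{Jt_1}(1+\gamma^2)^{-k}.$$

A polynomial $k$ makes this at most $\delta/4$. Take $t_0=t_1+k$. ∎

*Proof of Theorem 2.* Put

$$b=\min\{b_0,\ \gamma^2\delta/80,\ (\gamma^2/2)^{20}\},\qquad\kappa=b^2,$$

and let $\xi$ be given by Lemma 6 below. For population EM take $\xi=0$. We may assume $\xi\le\min\{\xi_0,\kappa^{22}\}$, since otherwise the claimed bound exceeds $2$ for a large enough polynomial $K$.

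By Lemmas 4–6, with probability at least $1-\delta$ the conclusions of Lemma 6 hold and one of $\pm\theta^s$ lies in $[b,1-b]^n$ for some $s\le t_0$. By oddness, assume it is $\theta^s$. We show by induction that, for $t\ge s$,

$$\theta^t>0,\qquad R(\theta^t)\le1/b,\qquad\|\theta^t\|_\infty\le1-\kappa.$$

These conditions hold at time $s$. They imply $\theta_i^t\ge\gamma b\ge2\kappa$, so the sample is $\xi$-accurate at $\theta^t$ and Theorem 1 applies. In particular $R(T(\theta^t))\le1/b$, so $T_i(\theta^t)\ge2\kappa$. A perturbation of size $\xi$ therefore preserves positivity and changes each ratio by at most $\xi/\kappa^2$. Hence

$$R(\theta^{t+1})-1\le(1-\kappa^{20})\big(R(\theta^t)-1\big)+\xi/\kappa^2.$$

As $\xi\le\kappa^{22}$, this preserves $R\le1/b$. Lemma 3 preserves the last condition. Iterating gives

$$\|\theta^t-\mu\|_\infty\le b^{-1}(1-\kappa^{20})^{t-s}+\kappa^{-22}\xi\qquad(t\ge s).$$

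For $t\ge2t_0$ we have $t-s\ge t/2$, which gives the stated bound for a polynomial $K$. Taking $K\ge\max\{2t_0,2e\}$ makes the bound trivial for $t<2t_0$. The almost-everywhere statement follows by letting $\delta$ tend to zero. ∎

## B Supplementary Sampling Results

We use two standard uniform deviation bounds (Bartlett and Mendelson, 2002; Boucheron et al., 2005). Each holds with probability at least $1-\delta'$, for $\delta'\le1/2$.

1. Over a class of $\pm1$-valued functions of VC dimension at most $d$, the deviation $|\hat{\mathbb E}f-\mathbb Ef|$ is $O\big(\sqrt{(d+\log(1/\delta'))/N}\big)$.
2. Let $\psi:\mathbb R\to[0,1]$ be $L$-Lipschitz. Over the functions $\psi(w\cdot A)$ with $\|w\|_2\le B$, the deviation is $O\big((LB\sqrt n+\sqrt{\log(1/\delta')})/\sqrt N\big)$.

**Lemma 6 (Sampling error).** *For polynomial $\kappa\le\gamma$, there is a polynomial $K_1$ such that the following holds with $\xi=K_1\sqrt{\log(nN)/N}$. With probability at least $1-\delta/2$, the sample is $\xi$-accurate at $\theta^0$ and throughout $\pm[\kappa,1-\kappa]^n$, and it is $\xi$-accurate everywhere if $n\le n_0$.*

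*Proof.* Hoeffding's inequality and a union bound control $\hat\Sigma-\Sigma$, $\hat{\mathbb E}A-\mu$ and $\hat T(\theta^0)-T(\theta^0)$. With probability $1-\delta/4$, all their entries are $O(\sqrt{\log(n/\delta)/N})$. We spend the remaining $\delta/4$ in one of two ways.

**Small dimension.** Suppose $n\le\max\{n_0,8\kappa^{-6}\log N\}$. We have

$$\tanh s=\tfrac12\int\operatorname{sign}(s-u)\operatorname{sech}^2u\,du.$$

For fixed $i$, the functions $A_i\operatorname{sign}(w\cdot A-u)$ have VC dimension at most $n+1$. The first deviation bound and a union bound over $i$ give

$$\sup_\theta\|\hat T(\theta)-T(\theta)\|_\infty=O\Big(\sqrt{(n+\log(1/\delta))/N}\Big).$$

This is at most $\xi$ for a polynomial $K_1$.

**Large dimension.** Otherwise, consider $\theta\in[\kappa,1-\kappa]^n$. Then $w\cdot\mu\ge\kappa^2n$ and $\|w\|_2\le\sqrt n/\kappa$. Let $\psi$ equal $1$ below $\kappa^2n/4$, equal $0$ above $\kappa^2n/2$, and be linear in between. Then

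$$0\le1-\tanh s\le2\psi(s)+2e^{-\kappa^2n/2}.$$

Hoeffding's inequality gives $\mathbb E\psi(w\cdot A)\le e^{-\kappa^6n/8}\le1/N$. The second deviation bound gives, uniformly in $\theta$,

$$\hat{\mathbb E}\psi(w\cdot A)=O\Big(\big(\kappa^{-3}+\sqrt{\log(1/\delta)}\big)/\sqrt N\Big).$$

Finally,

$$|\hat T_i(\theta)-T_i(\theta)|\le|\hat{\mathbb E}A_i-\mu_i|+\hat{\mathbb E}[1-\tanh(w\cdot A)]+\mathbb E[1-\tanh(w\cdot A)],$$

which is at most $\xi$ for a polynomial $K_1$. Oddness covers $-\theta$. ∎
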